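\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\epsilon}

\title{Limits of scenario design for CVaR-based Wardrop equilibrium\\ in routing under uncertain costs}
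\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many scenarios are needed to compute the Wardrop equilibrium of agents who minimize conditional value-at-risk (CVaR). Sample average approximation draws the scenarios at random. We let a designer who knows the game, the distribution, and the equilibrium place them anywhere in the convex hull of the support and give them any probabilities. Consider additive uncertainty, path costs in $[0,1]$, a risk level $\alpha\le 1/2$, and a small accuracy $\eps$. We prove that the worst-case number of scenarios for games with $P$ paths has order exactly $\log(1+\alpha\eps^2P)/(\alpha\eps^2)$. Random sampling is therefore worst-case optimal up to a constant once $P\ge(\alpha\eps^2)^{-2}$. For networks with $E\gtrsim\log(1/(\alpha\eps))$ edges and $\eps\lesssim 1/\log(1/\alpha)$, the worst-case number is $E/(\alpha\eps^2)$ up to factors polylogarithmic in $1/(\alpha\eps)$. In particular, reproducing a single equilibrium exactly can take a number of scenarios exponential in $E$, although one scenario suffices for the risk-neutral equilibrium and for the CVaR-optimal flow of the same game. Finally, for general Lipschitz costs and sufficiently many paths, we show that no such design improves on Cherukuri's worst-case sample guarantee by more than a logarithmic factor.
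\end{abstract}

\section{Introduction}

Drivers who face uncertain travel times often judge a route by its bad days. Cherukuri~\cite{C19} modeled this behavior by a nonatomic routing game in which each agent takes a path of least conditional value-at-risk (CVaR). He approximated the resulting CVaR-based Wardrop equilibrium (CWE) by replacing the distribution of the uncertainty with $N$ independent samples, and gave an explicit sample size that guarantees a prescribed accuracy. This size is large, and it also determines the size of the problem one has to solve. Yet a planner who has a calibrated model or a long traffic record need not draw scenarios at random. Quasi-Monte Carlo rules, importance sampling, and scenario reduction all aim to do the same job with fewer of them. Our goal is to determine how much such methods can save.

\subsubsection*{Literature review}

For Lipschitz costs in $[0,1]$ and $P$ paths, the guarantee in~\cite{C19} has order $P^2/(\alpha\delta^2)$ times a logarithm, where $\delta$ is the error in the cost map that the equilibrium can tolerate. It is sharpened in~\cite{C22} for costs in which flow and uncertainty separate. Both are upper bounds for independent samples. Alternatives to such sampling are surveyed in~\cite{HB14}. For CVaR, quasi-Monte Carlo rates are derived in~\cite{HW21} and problem-driven scenario generation is developed in~\cite{FTW22}.

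Several limits on scenario sets are known when the whole distribution, or a whole family of integrals, must be approximated. The work~\cite{RSKW22} treats the Wasserstein distance, and~\cite{BLM89} treats the approximation of zonoids by zonotopes. Li, Wang, and Woodruff~\cite[Corollary~1.8]{LWW} show that $d/\eps^2$ reweighted rows, up to logarithms, are needed to approximate $\|Ax\|_1$ from both sides for all $x\in\real^d$. These results do not answer our question, because a scenario set only has to produce one equilibrium and may be very inaccurate elsewhere (see Remark~\ref{re:one}). Closer to us are the lower bounds of Alth\"ofer~\cite{A94} and of Klein and Young~\cite{KY15} on the support of near-optimal strategies in matrix games. They are linear counterparts of our bound in terms of paths. They allow arbitrary payoff matrices, so they do not cover small networks, and they do not allow scenarios to be averaged.

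On the technical side, our upper bound adapts the discrepancy approach to approximate Carath\'eodory theorems~\cite{LM15,RR22}. The lower bounds use a theorem on random polytopes~\cite{LPRT05}, unique-neighbor expansion as in~\cite{SS96}, and a squared-polynomial density of the kind behind Tiet\"av\"ainen's covering radius bound~\cite{T90}. The use of high-degree Fourier coefficients of the absolute value goes back to~\cite{LWW}. One step is a second-moment form of the familiar lower bound for small-bias sample spaces, cf.~\cite{A09}.

\subsubsection*{Setup and contributions}

A \emph{design} is any probability distribution on finitely many points of the convex hull of the support of the uncertainty. It may depend on everything about the game. It is $\eps$-accurate if, at each equilibrium it produces, no agent can lower its true CVaR by more than $\eps$. We take costs in $[0,1]$, $\alpha\le1/2$, and $\eps$ below an absolute constant. The first three contributions concern additive uncertainty.
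\begin{enumerate}
\item With $P$ paths, the worst-case size of the smallest $\eps$-accurate design is $\log(1+\alpha\eps^2P)/(\alpha\eps^2)$ up to absolute constants (Theorem~\ref{th:paths}).
\item With $E\gtrsim\log(1/(\alpha\eps))$ edges and $\eps\lesssim1/\log(1/\alpha)$, the Monte Carlo size $E/(\alpha\eps^2)$ is necessary up to a factor of order $\log^2(1/\alpha)\log^4(1/\eps)$. Exact designs can need exponentially many scenarios (Theorem~\ref{th:edges}).
\item If $1/\alpha$ is a power of two and $\eps\lesssim1/\log(1/\alpha)$, then $1/(\alpha\eps^2)$ scenarios are necessary, up to polylogarithmic factors, even when the uncertainty consists of logarithmically many independent fair coins (Theorem~\ref{th:coins}).
\item For the general Lipschitz costs of~\cite{C19} and sufficiently many paths, the factor $P^2/(\alpha\delta^2)$ is necessary for every design (Theorem~\ref{th:lip}).
\end{enumerate}
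The games behind (i)--(iii) have one origin-destination pair, increasing affine edge costs, and a unique CWE. In them, a design that is too small sends \emph{all} of the traffic along wrong paths.

\section{Notation and preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$, $[z]_+=\max(z,0)$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless a base is shown. The symbol $\kappa$ denotes a sufficiently small positive absolute constant, which may differ between statements. The relations $\lesssim$ and $\gtrsim$ hide absolute constants. We do not optimize constants.

\paragraph{1) Networks.} Networks are directed and may have parallel edges. For a vector $u$ indexed by edges and a path $p$, put $u(p)=\sum_{e\in p}u_e$. The vector $\mathbf 1_p$ indicates the edges of $p$. A \emph{ladder with $n$ rungs} is a series of $n$ pairs of parallel edges. Its paths are identified with $\{\pm1\}^n$.

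\paragraph{2) Risk measures.} For a bounded random variable $Z$ and $\alpha\in(0,1)$, one has~\cite[Chapter~6]{SDR14}
\begin{equation}\label{eq:cvar}
\CVaR_\alpha[Z]=\min_{t\in\real}\Bigl\{t+\frac1\alpha\Eb[Z-t]_+\Bigr\}
=\max\Bigl\{\frac1\alpha\Eb[\theta Z]\;\Big|\;0\le\theta\le1,\ \Eb\theta=\alpha\Bigr\}.
\end{equation}
The minimum is attained at any $(1-\alpha)$-quantile of $Z$. A superscript indicates the distribution used.

\paragraph{3) Partial coloring.} We use the following result of Lovett and Meka~\cite{LM15}, with their rounding tolerance sent to zero by compactness. If $a_1,\dots,a_R\in\real^n$ and $\lambda_1,\dots,\lambda_R\ge0$ satisfy $\sum_re^{-\lambda_r^2/16}\le n/16$, then some $x\in[-1,1]^n$ has at least $n/2$ coordinates in $\{\pm1\}$ and satisfies $|a_r^\top x|\le\lambda_r\|a_r\|$ for all $r$.

\paragraph{4) Random polytopes.} By~\cite{LPRT05}, in the form stated in~\cite[Theorem~1.2]{GKKMR}, there are absolute constants $\kappa_0\in(0,1/8]$ and $A_0\ge2$ with the following property. For all integers $K\ge1$ and $R\ge A_0K$, there exist $\sigma^1,\dots,\sigma^R\in\{\pm1\}^K$ such that
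\begin{equation}\label{eq:polytope}
\conv\{\pm\sigma^1,\dots,\pm\sigma^R\}\supset\bigl\{y\in\real^K\;\big|\;\|y\|_\infty\le\kappa_0,\ \|y\|\le\kappa_0\sqrt{\log(eR/K)}\bigr\}.
\end{equation}

\paragraph{5) Sums of random signs.} Let $k\ge4$ be even, let $x$ be uniform on $\{\pm1\}^k$, and put $T_r=x_1+\dots+x_r$ and $\beta_k=2^{-k}\binom{k}{k/2}\ge(2k)^{-1/2}$. Then
\begin{equation}\label{eq:signs}
\frac{\Eb|T_k|}{k}=\beta_k,\qquad
\frac{\Eb|T_{k-2}|}{k}=\beta_k-\frac{\beta_k}{k-1},\qquad
\Bigl|\Eb\Bigl[\frac{|T_k|}{k}\,x_1\cdots x_k\Bigr]\Bigr|=\frac{\beta_k}{k-1}.
\end{equation}
The first identity is classical, and the second follows from it and $\beta_{k-2}=k\beta_k/(k-1)$. For the third, averaging $|T_k|x_{k-1}x_k$ over the last two signs gives the indicator of $T_{k-2}=0$. This event has probability $\beta_{k-2}$, and $x_1\cdots x_{k-2}$ is constant on it.

\section{Routing game and scenario designs}\label{sec:game}

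We use the model of~\cite{C19}. A network has edge set $\EE$ and a set of origin-destination (OD) pairs with fixed demands. Let $\PP$ be the set of their paths and $\HH\subset\real^{\PP}_{\ge0}$ the set of path flows that meet the demands. The uncertainty $u$ has distribution $\Pb$ with compact support $\UU$. Path $p$ has cost $C_p(h,u)$, which is continuous in the flow $h$. We normalize costs to lie in $[0,1]$ on $\HH\times\conv\UU$.

For a distribution $\Qb$ on $\conv\UU$, put $F^\Qb_p(h)=\CVaR^\Qb_\alpha[C_p(h,u)]$. Let $\Sol(\Qb)$ be the nonempty set of $h\in\HH$ such that $h_p>0$ implies $F_p^\Qb(h)\le F_{p'}^\Qb(h)$ for all paths $p'$ of the same OD pair. Thus $\Sol(\Pb)$ is the set of CWE. A flow is an \emph{$\eps$-CWE} if it satisfies these inequalities for $\Pb$ up to an additive $\eps$.

The game is \emph{additive} if $u\in\real^{\EE}_{\ge0}$ is a vector of edge delays and
\[
C_p(h,u)=\sum_{e\in p}c_e(f_e)+u(p),\qquad f_e=\sum_{p'\ni e}h_{p'},
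\]
with continuous edge costs $c_e\ge0$. The simulation example of~\cite{C19} is additive after scaling.

\begin{definition}[Scenario design]
A \emph{design of size $N$} is a probability distribution $\Qb$ with $N$ atoms, called scenarios, in $\conv\UU$. It is \emph{$\eps$-accurate} if every $h\in\Sol(\Qb)$ is an $\eps$-CWE.
\end{definition}

This covers every outcome of Monte Carlo, quasi-Monte Carlo, stratified, and self-normalized importance sampling. It also covers the deletion and reweighting of scenarios and their aggregation into conditional means.

As a benchmark, apply the inequality of Wang and Gao~\cite{WG10}, as in~\cite{C19,C22}. With $N$ independent samples, the empirical CVaR of a $[0,1]$-valued variable errs by $\eps/2$ or more with probability at most $6\exp(-\alpha\eps^2N/44)$. For an additive game, a union bound over the variables $u(p)$ shows that the empirical distribution is $\eps$-accurate with probability at least $1-\zeta$ when
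\begin{equation}\label{eq:mc}
N\ge\frac{44\log(6|\PP|/\zeta)}{\alpha\eps^2}.
\end{equation}
Since $|\PP|\le2^{|\EE|}$, a sample of order $|\EE|/(\alpha\eps^2)$ suffices at fixed confidence.

\begin{remark}[One scenario suffices for two related problems]\label{re:one}
In an additive game, the single scenario $\Eb u$ reproduces the risk-neutral equilibria. One scenario also reproduces the edge flow that minimizes the CVaR of the total cost $\sum_ef_e(c_e(f_e)+u_e)$, provided each $f_ec_e(f_e)$ is strictly convex. By~\eqref{eq:cvar}, this CVaR is the maximum of $\sum_ef_e(c_e(f_e)+z_e)$ over $z$ in the compact convex set of vectors $\Eb[\theta u]/\alpha$, which lies in $\conv\UU$. The minimax theorem gives a saddle point $(f^*,z^*)$, and $f^*$ is the unique optimal edge flow both under $\Pb$ and under the scenario $z^*$. The lower bounds below arise because, at a CWE, each path is judged by its own tail.
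\end{remark}

\section{Size of accurate designs}

We first construct small designs and then exhibit games that resist all small designs. The failure we prove is the following.

\begin{definition}[Hard game]\label{def:hard}
Consider an additive game with one OD pair, unit demand, strictly increasing affine edge costs, and an edge $p_0$ from the origin to the destination that has no uncertain delay. For reals $N,\eps>0$, the game is \emph{$(N,\eps)$-hard} if
\begin{itemize}
\item[(a)] $F^\Pb_p(h)>F^\Pb_{p_0}(h)+\eps$ for all $p\ne p_0$ and $h\in\HH$, and
\item[(b)] for every design $\Qb$ of size at most $N$, some path $p$ satisfies $F^\Qb_p(h)<F^\Qb_{p_0}(h)-\eps$ for all $h\in\HH$.
\end{itemize}
\end{definition}

By (a), the unique CWE puts all traffic on $p_0$. By (b), every equilibrium of every design of size at most $N$ puts none there. Such an equilibrium is at distance more than one from the CWE, and each of its agents could gain more than $\eps$ by switching. Hardness is preserved when $N$ or $\eps$ decreases. Some restriction on the scenarios is necessary for (b), since one fictitious scenario with huge delays off $p_0$ would force the right answer.

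\subsection{Sharp bound in terms of the number of paths}

Define
\[
N_*(P,\alpha,\eps)=\frac{\log(1+\alpha\eps^2P)}{\alpha\eps^2}.
\]

\begin{proposition}[Existence of small designs]\label{pr:upper}
Let $\alpha,\eps\in(0,1)$. Every additive game with at most $P$ paths has a design of size at most $2P+1$ with $\Sol(\Qb)=\Sol(\Pb)$, and an $\eps$-accurate design of size at most $2^{18}N_*(P,\alpha,\eps)$. Both are supported on $\UU$.
\end{proposition}

\begin{proof}
For each path $p$, let $t_p\in[0,1]$ be a $(1-\alpha)$-quantile of $u(p)$. Choose $\theta_p:\UU\to[0,1]$ with $\Eb_\Pb\theta_p=\alpha$ that equals one where $u(p)>t_p$ and zero where $u(p)<t_p$. Put $g_p=[u(p)-t_p]_+=\theta_p\,(u(p)-t_p)$, so that $\CVaR^\Pb_\alpha[u(p)]=t_p+\Eb_\Pb g_p/\alpha$. For any $\Qb$ on $\UU$, we have $\CVaR_\alpha^\Qb[u(p)]\le t_p+\Eb_\Qb g_p/\alpha$. Conversely, for $t\in[0,1]$,
\[
t+\frac1\alpha\Eb_\Qb[u(p)-t]_+\ge t+\frac1\alpha\Eb_\Qb\bigl[\theta_p\,(u(p)-t)\bigr]
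=t_p+\frac{\Eb_\Qb g_p}{\alpha}+(t-t_p)\Bigl(1-\frac{\Eb_\Qb\theta_p}{\alpha}\Bigr).
\]
Call the $\theta_p$ and $g_p$ test functions. There are at most $2P$ of them, each with values in $[0,1]$ and mean at most $\alpha$. If $\Qb$ preserves their means within $\alpha\eps/4$, then it preserves every $F_p$ within $\eps/2$ and is $\eps$-accurate.

The vector of means lies in the convex hull of the vectors of values. By Carath\'eodory's theorem, $2P+1$ atoms preserve all means exactly, which proves the first claim. Put $z=\alpha\eps^2P$. If $z\le1$, then $N_*\ge P\log2$ and the second claim follows too. Assume $z>1$, put $N=2^{18}N_*\ge64$, and start from the exact design.

Suppose the current design has $s>N$ atoms $u^i$ with weights $w_i$, and all test functions have current mean at most $2\alpha$. At least $s/2$ atoms have $w_i\le2/s$. Apply partial coloring on these atoms, to the vector $(w_i)$ with $\lambda=0$ and to the vectors $(w_ig(u^i))$, for the test functions $g$, with $\lambda=4\sqrt{\log(128P/s)}$. Its hypothesis holds because $1+s/64\le s/32$. Replacing $x$ by $-x$ if needed, at least $s/8$ coordinates equal $-1$. Changing these atoms' weights to $w_i(1+x_i)$ gives a design with at most $7s/8$ atoms. Since $\sum_iw_i^2g(u^i)^2\le4\alpha/s$ over these atoms, each mean changes by at most $8\sqrt{\alpha\log(128P/s)/s}$.

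Repeat this step until at most $N$ atoms remain. The sizes at which steps are taken exceed $N$ and decrease by the factor $7/8$ or more. So after any step, the accumulated change of each mean is at most
\[
8\sqrt{\frac{\alpha\log(128P/N)}{N}}\sum_{j\ge0}\Bigl(\frac78\Bigr)^{j/2}
\le128\sqrt{\frac{\alpha\log(1+z)}{N}}=\frac{\alpha\eps}{4},
\]
where we used $128P/N\le z$. In particular the means stay below $2\alpha$, as each step requires.
\end{proof}

A designer can protect any one path by shifting probability toward the scenarios that are bad for it. Our hard games prevent this by making every scenario equally needed by some paths. They are assembled from the following component.

\begin{definition}[Hard block]
A \emph{block} consists of an acyclic two-terminal network with path set $X$, an involution $x\mapsto-x$ of $X$, and functions $v_1,\dots,v_K:X\to[-1,1]$ with $v_j(-x)=-v_j(x)$. We require nonnegative edge vectors $u^{j,\pm}$ such that $u^{j,\pm}(x)=1\pm v_j(x)$ for all $x$. Put $V=\conv\{\pm v_1,\dots,\pm v_K\}$. The block is \emph{$(s,\eta)$-hard} if, for some $\beta\in(10\eta,1]$,
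\begin{itemize}
\item[(B1)] $\frac1K\sum_j|v_j(x)|\ge\beta-\eta$ for all $x\in X$;
\item[(B2)] some distribution $\mu_0$ on $X$ satisfies $\Eb_{x\sim\mu_0}|v_j(x)|\le\beta$ for all $j$;
\item[(B3)] every distribution $\nu$ on $V$ with at most $s$ atoms satisfies $\min_x\Eb_{v\sim\nu}|v(x)|\le\beta-10\eta$.
\end{itemize}
\end{definition}

A \emph{$(q,\ell)$-selector} is an acyclic two-terminal network with exactly $q$ paths, each having $\ell\ge1$ edges. For $\alpha\le1/2$ we always take $q=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$.

\begin{lemma}[From hard blocks to hard games]\label{le:reduction}
Let $\alpha\le1/2$. Place a $(q,\ell)$-selector in series with an $(s,\eta)$-hard block, and add three edges $p_0,p_1,p_2$ from the origin to the destination. This network carries a $\bigl(qs/2,\ \eta/(4\ell+6)\bigr)$-hard game.
\end{lemma}

\begin{proof}
We add congestion and normalize the costs at the end. Put
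\[
t=2\ell+1,\qquad\Lambda=t+\beta-2\eta,\qquad\omega=(1-2\alpha q)/2\in[0,\alpha).
\]
For each selector path $a$, each $j\in[K]$, and each sign, give probability $\alpha/K$ to the delay vector $2\cdot\mathbf 1_a+u^{j,\pm}$. Give probability $\omega$ to each of $\mathbf 1_{p_1}$ and $\mathbf 1_{p_2}$. The deterministic cost is $\Lambda$ on $p_0$, is $\Lambda+\eta-\omega/\alpha>0$ on $p_1$ and $p_2$, and is zero on all other edges.

Under $\Pb$, the paths $p_1$ and $p_2$ have CVaR $\Lambda+\eta$. For a path $(a,x)$ through the selector and the block, consider the outcomes with selector path $a$ and, for each $j$, one sign for which $\pm v_j(x)\ge0$. They form an event of probability $\alpha$. By~\eqref{eq:cvar} and (B1), the CVaR of $(a,x)$ is at least $t+\beta-\eta=\Lambda+\eta$.

Now let $\Qb$ have at most $qs/2$ scenarios $u^i$ with weights $w_i$. Suppose, for contradiction, that every path other than $p_0$ has $\Qb$-CVaR greater than $\Lambda-\eta$. Write each $u^i$ as a convex combination of the delay vectors above. Let $\lambda_{ia}$ be the total coefficient of those with selector path $a$, and let $\lambda_i'$ and $\lambda_i''$ be the coefficients of $\mathbf 1_{p_1}$ and $\mathbf 1_{p_2}$. Distinct selector paths share at most $\ell-1$ edges. Hence every listed vector without selector path $a$ delays $(a,x)$ by at most $2\ell=t-1$. It follows that, for some $v^{ia}\in V$ and all $x$,
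\[
u^i(a,x)-t\le\lambda_{ia}v^{ia}(x)-(1-\lambda_{ia}).
\]
The right-hand side can be positive only for $i$ in $I_a=\{i\mid\lambda_{ia}>1/2\}$. These sets are disjoint, so at least half of them have at most $s$ elements.

Use the threshold $t$ in~\eqref{eq:cvar} and average over the two paths $(a,x)$ and $(a,-x)$. Since $[z]_++[-z]_+=|z|$, we get
\[
\beta-3\eta<\frac1{2\alpha}\sum_{i\in I_a}w_i\lambda_{ia}|v^{ia}(x)|\qquad\text{for all }a\text{ and }x.
\]
Put $W_a=\sum_{i\in I_a}w_i\lambda_{ia}$. Averaging over $\mu_0$ and using (B2) gives $W_a>2\alpha(1-3\eta/\beta)$ for every $a$. If $|I_a|\le s$, then (B3) gives
\[
W_a>2\alpha\,\frac{\beta-3\eta}{\beta-10\eta}\ge2\alpha(1+7\eta/\beta).
\]
Therefore $\sum_aW_a>2\alpha q(1+2\eta/\beta)\ge2\alpha q+4\alpha\eta$.

The threshold zero in~\eqref{eq:cvar} bounds the $\Qb$-CVaR of the delay on $p_1$ by $\sum_iw_i\lambda_i'/\alpha$. Our supposition thus gives $\sum_iw_i\lambda'_i>\omega-2\alpha\eta$, and likewise for $\lambda''_i$. Adding up yields the contradiction
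\[
1\ge\sum_aW_a+\sum_iw_i(\lambda_i'+\lambda_i'')>2\alpha q+2\omega=1.
\]
So some path has $\Qb$-CVaR at most $\Lambda-\eta$.

Finally, add the term $\eta f_e/(4|\EE|)$ to the cost of each edge $e$. This adds between $0$ and $\eta/4$ to each path, so both gaps in Definition~\ref{def:hard} are at least $3\eta/4$. All path costs lie in $[0,2\ell+3]$. Dividing them by $2\ell+3$ completes the proof.
\end{proof}

\begin{lemma}[A hard block of parallel edges]\label{le:parallel}
Let $K\ge2$ be a power of two, let $R\ge A_0K$ be an integer, and put $\tau=\kappa_0\min\{1,\sqrt{\log(eR/K)/K}\}$. There is a $(K/2,\tau/160)$-hard block made of at most $5R$ parallel edges.
\end{lemma}

\begin{proof}
We specify each edge $x$ by the vector $(v_j(x))_{j\in[K]}$. The first group of edges consists of the rows of a $K\times K$ Hadamard matrix, multiplied by $1/2$. The second group has, for each $\sigma=\pm\sigma^r$ from~\eqref{eq:polytope}, an edge with entries $\frac12+\frac14(\sigma_j-\bar\sigma)\in[0,1]$, where $\bar\sigma$ is the mean entry of $\sigma$. For each of these edges, add an edge with the negated vector. There are $2K+4R\le5R$ edges in total.

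Take $\beta=1/2$. Every edge has $\frac1K\sum_j|v_j(x)|=1/2$, which gives (B1). The uniform distribution $\mu_0$ on the first group gives (B2).

For (B3), write each atom of $\nu$ as $v=\sum_j\lambda_jv_j$ with $\|\lambda\|_1\le1$. Choose $J\subset[K]$ of size $K/2$ that contains, for each atom, an index of largest $|\lambda_j|$. Let $y$ equal $-\tau$ on $J$ and $\tau$ elsewhere. By~\eqref{eq:polytope}, $y$ is a convex combination of the $\pm\sigma^r$. Since $\bar y=0$, the corresponding distribution $\mu$ on the second group satisfies $\Eb_\mu|v_j|=\frac12+\frac{y_j}4$.

If an atom has $\|\lambda\|_\infty\ge3/4$, then $\Eb_\mu|v|\le\frac12-\frac\tau8$ and $\Eb_{\mu_0}|v|\le\frac12$. Otherwise, orthogonality gives $\Eb_{\mu_0}|v|\le\frac12\|\lambda\|\le\frac{\sqrt3}4<\frac12-\frac1{16}$, while $\Eb_\mu|v|\le\frac12+\frac\tau4$. Since $\tau\le1/8$, in both cases $|v|$ has mean at most $\frac12-\frac\tau{16}$ under $(\mu+\mu_0)/2$. Averaging over $\nu$ gives (B3).
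\end{proof}

\begin{theorem}[Worst-case size in terms of paths]\label{th:paths}
Let $\alpha\in(0,1/2]$, $\eps\in(0,\kappa]$, and let $P\ge2$ be an integer. Every additive game with at most $P$ paths has an $\eps$-accurate design of size at most $2^{18}N_*(P,\alpha,\eps)$, and some game with at most $P$ paths is $(\kappa N_*(P,\alpha,\eps),\eps)$-hard.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{pr:upper}. For the lower bound, put $R=\lfloor P/(8q)\rfloor$ and $\eps_1=1600\eps/\kappa_0\le1/2$.

Suppose first that $R\ge2A_0$. Put $z=\eps_1^2R$ and $K_0=\log(1+z)/(A_0\eps_1^2)$. Since $\log(1+z)\le z/\sqrt{1+z}$, we have
\[
K_0\le R/A_0,\qquad\log(eR/K_0)\ge\tfrac12\log(1+z)\ge\eps_1^2K_0.
\]
The largest power of two $K\le\max\{2,K_0\}$ therefore satisfies $K\le R/A_0$ and $\log(eR/K)\ge\eps_1^2K$. So $\tau\ge1600\eps$ in Lemma~\ref{le:parallel}. Apply Lemma~\ref{le:reduction} with $q$ parallel edges as the selector. The result is a $(qK/4,\eps)$-hard game with at most $5qR+3\le P$ paths. As $R\ge\alpha P/8$, we have $z\ge\alpha\eps^2P$, and hence $qK\gtrsim N_*$.

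Suppose next that $R<2A_0$, so that $P\lesssim1/\alpha$. Then $r=\min\{P-1,\lfloor1/\alpha\rfloor\}$ satisfies $r\gtrsim P\ge N_*$. Take $r$ parallel edges with cost $f_e/16$, and delay a uniformly random one of them by $3/4$. Add an edge $p_0$ with cost $9/16+f_{p_0}/16$. Each of the $r$ delays has CVaR $3/4$, because $1/r\ge\alpha$. A point of $\conv\UU$ delays at most one edge by more than $3/8$. So under a design of size less than $r$, some delay has CVaR at most $3/8$. This game is $(r/2,\eps)$-hard for $\eps<1/8$.
\end{proof}

\begin{remark}[Comparison with random sampling]
If $P\ge(\alpha\eps^2)^{-2}$, then $N_*\ge\log P/(2\alpha\eps^2)$, which matches~\eqref{eq:mc} up to a constant at fixed confidence. If $P\le1/(\alpha\eps^2)$, then $N_*$ has order $P$, and the exact design is worst-case optimal up to a constant.
\end{remark}

\subsection{Networks with few edges}

The games above have so many edges that their path delays are almost unconstrained. In a network with $E$ edges, the path delays are linear forms in only $E$ variables. One might then hope for designs of size polynomial in $E$, as exist when agents care only about means and variances. We now rule this out.

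\begin{lemma}[A hard ladder]\label{le:ladder}
Let $\eta\in(0,\kappa]$, $k=4\lceil\log_2(1/\eta)\rceil$, and $n=bk$ for an integer $b\ge2^{25}$. The ladder with $n$ rungs carries an $(s,\eta)$-hard block with $s\gtrsim n/(k^4\eta^2)$.
\end{lemma}

\begin{proof}
Put
\[
K=b2^k,\qquad d=\lfloor2^{-25}b\rfloor,\qquad s=\Bigl\lfloor\frac{d}{320^2k^3\eta^2}\Bigr\rfloor,\qquad\beta=\beta_k.
\]
For small $\eta$, we have $k\ge28$, $\beta>10\eta$, and $2d\le s\le K$.

\emph{Step 1: supports.} Split $[n]$ into $k$ groups of size $b$. Form $S_1,\dots,S_K$ independently, each by picking one uniform element from every group. Fix $A\subset[K]$ with $|A|=a\le2d$ and reveal the $ak$ picks of its sets in turn. Each repeats an earlier pick with conditional probability at most $a/b\le2^{-24}$. The probability that some $A$ of size $a$ has at least $ak/8$ repeats is therefore at most
\[
\Bigl(\frac{eK}{a}\Bigr)^a2^{ak}\Bigl(\frac ab\Bigr)^{ak/8}
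=\Bigl(e\,4^k\Bigl(\frac ab\Bigr)^{k/8-1}\Bigr)^a\le\bigl(e\,2^{24-k}\bigr)^a.
\]
These bounds sum to less than one over $a\ge1$. Fix sets for which none of these events occurs. Then $|S_i\cap S_j|<k/4$ for $i\ne j$. Moreover, if $2\le|A|\le2d$, then more than $3|A|k/4>k$ elements lie in exactly one of the sets $S_j$, $j\in A$.

\emph{Step 2: signs.} For signs $\sigma_{ji}$, define
\[
v_j(x)=\frac1k\sum_{i\in S_j}\sigma_{ji}x_i,\qquad x\in\{\pm1\}^n.
\]
The vector $u^{j,\pm}$ puts the delay $(1\pm\sigma_{ji}x_i)/k$ on edge $x_i$ of each rung $i\in S_j$, and zero elsewhere. By~\eqref{eq:signs}, the uniform distribution $\mu_0$ gives (B2) with equality. If the signs are independent and uniform, then for fixed $x$ the numbers $|v_j(x)|\in[0,1]$ are independent with mean $\beta$. Also $K\eta^2\ge b2^{k/2}\ge n$. By Hoeffding's inequality and a union bound, (B1) fails with probability at most $2^ne^{-2n}<1$. Fix signs for which it holds.

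\emph{Step 3: paths that evade $s$ given functions.} Let $J\subset[K]$ have size $s$. We construct a distribution $\mu$ on the paths with
\begin{equation}\label{eq:tilt}
\Eb_\mu|v_j|=\begin{cases}\beta(1-\gamma),&j\in J,\\ \beta,&j\notin J,\end{cases}
\qquad\text{where}\quad\gamma=\frac{\sqrt{d(s-d+1)}}{s(k-1)}\le1.
\end{equation}
Let $\chi_j(x)=\pm\prod_{i\in S_j}x_i$, with the sign chosen by~\eqref{eq:signs} so that $\Eb_{\mu_0}[|v_j|\chi_j]=\beta/(k-1)$. Put $\chi_A=\prod_{j\in A}\chi_j$, so that $\chi_A\chi_B=\chi_{A\triangle B}$. Under $\mu_0$, a monomial is orthogonal to every function that does not depend on one of its variables. Hence $\chi_j$ is orthogonal to $1$ and to $|v_i|$ for $i\ne j$. For $2\le|A|\le2d$, Step~1 shows that $\chi_A$ has degree greater than $k$, so it is orthogonal to $1$ and to every $|v_i|$.

Define the density of $\mu$ with respect to $\mu_0$ as
\[
\frac12(\phi_d-\phi_{d-1})^2,\qquad\text{where}\quad\phi_r=\binom sr^{-1/2}\sum_{A\subset J,\,|A|=r}\chi_A.
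\]
It is nonnegative, and it expands into terms $\chi_A$ with $A\subset J$ and $|A|\le2d$. The coefficient of $\chi_\emptyset$ is one, so it is a probability density. For $j\in J$, the term $\chi_j$ comes only from $-\phi_d\phi_{d-1}$, with coefficient
\[
-\binom{s-1}{d-1}\binom sd^{-1/2}\binom s{d-1}^{-1/2}=-\frac{\sqrt{d(s-d+1)}}{s}.
\]
The orthogonality relations now give~\eqref{eq:tilt}.

\emph{Step 4: proof of} (B3). Write each atom of $\nu$ as $v=\sum_j\lambda_jv_j$ with $\|\lambda\|_1\le1$. Choose $J$ of size $s$ that contains an index of largest $|\lambda_j|$ for each atom, and take $\mu$ from Step~3. Both $\Eb_\mu|v|$ and $\Eb_{\mu_0}|v|$ are at most $\beta$. If $\|\lambda\|_\infty\ge1/8$, then $\Eb_\mu|v|\le\beta(1-\gamma/8)$. Otherwise, since $|S_i\cap S_j|<k/4$,
\[
\Eb_{\mu_0}v^2\le\frac1k\Bigl(\|\lambda\|^2+\frac14\Bigr)\le\frac3{8k}\le\frac34\beta^2,
\]
so $\Eb_{\mu_0}|v|\le\frac78\beta$. In both cases, $|v|$ has mean at most $\beta-\beta\gamma/16$ under $(\mu+\mu_0)/2$. Finally,
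\[
\beta\gamma\ge\frac1{\sqrt{2k}}\cdot\frac1k\sqrt{\frac d{2s}}\ge160\eta
\]
by the choice of $s$. Averaging over $\nu$ gives (B3).
\end{proof}

\begin{theorem}[Worst-case size in terms of edges]\label{th:edges}
Let $\alpha\in(0,1/2]$, $0<\eps\le\kappa/\log(1/\alpha)$, and $E\ge\kappa^{-1}\log(1/(\alpha\eps))$. Some game with at most $E$ edges is $(N,\eps)$-hard for
\[
N=\frac{\kappa\,E}{\alpha\eps^2\,\log^2(1/\alpha)\,\log^4(1/\eps)}.
\]
In particular, for fixed $\alpha\le1/2$ and all large $E$, there is an additive game with at most $E$ edges in which every design with $\Sol(\Qb)\cap\Sol(\Pb)\ne\emptyset$ has size at least $e^{\kappa E/2}$.
\end{theorem}

\begin{proof}
Put $\ell=\lceil\log_2(1/\alpha)\rceil$. The binary strings of length $\ell$ with value at most $q-1$ are the paths of a layered network. Its nodes record whether the prefix read so far equals that of $q-1$ or is smaller, and the last layer is merged into one node. This is a $(q,\ell)$-selector with at most $4\ell$ edges.

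Apply Lemma~\ref{le:ladder} with $\eta=(4\ell+6)\eps$ and $b=\lfloor E/(4k)\rfloor$. Here $k\lesssim\log(1/\eps)$. For small $\kappa$, the hypotheses ensure that $\eta$ is small enough, that $b\ge2^{25}$, and that $4\ell+3+2bk\le E$. Lemma~\ref{le:reduction} gives a $(qs/2,\eps)$-hard game with $qs\gtrsim E/(\alpha k^4\ell^2\eps^2)$. For the last claim, take $\eps=e^{-\kappa E/2}$.
\end{proof}

By~\eqref{eq:mc}, the first bound is optimal up to its logarithmic factors, which do not involve $E$. By Proposition~\ref{pr:upper}, the second is optimal up to the constant in the exponent.

\subsection{Independent sources of uncertainty}

Quasi-Monte Carlo methods are usually applied to product distributions. The next block shows that the dependence on $\alpha$ and $\eps$ persists for the simplest one.

\begin{lemma}[A hard grid driven by fair coins]\label{le:grid}
Let $\eta\in(0,\kappa]$, $k=4\lceil\log_2(1/\eta)\rceil$, and $n=600k$. Let $X$ be the set of $x\in\{-1,0,1\}^n$ with exactly $k$ nonzero entries. The functions $v_\sigma(x)=\sigma^\top x/k$, $\sigma\in\{\pm1\}^n$, form a $(\kappa/(k^6\eta^2),\eta)$-hard block on a network with at most $3n(k+1)$ edges.
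\end{lemma}

\begin{proof}
The network runs from $(0,0)$ to $(n,k)$. From node $(j-1,r)$, one edge leads to $(j,r)$ and stands for $x_j=0$. Two edges lead to $(j,r+1)$ and stand for $x_j=\pm1$. We keep only the edges on paths between the terminals. The vector $u^{\sigma,\pm}$ equals $(1\pm\sigma_jx_j)/k$ on edges with $x_j\ne0$ and zero on the others. By~\eqref{eq:signs}, (B1) and (B2) hold with $\beta=\beta_k>10\eta$ and $\mu_0$ uniform.

Suppose that (B3) fails for some $\nu$ with $s$ atoms. Then there are $y^1,\dots,y^s\in[-1,1]^n$ and probabilities $w_i$ with
\[
g(x):=\sum_iw_i\,|x^\top y^i|/k>\beta-10\eta\qquad\text{for all }x\in X.
\]
We show that $s\gtrsim1/(k^6\eta^2)$.

\emph{Step 1: passing to vertices.} Let $\Delta_i$ be the second largest of the numbers $1-|y^i_j|$, $j\in[n]$. Fix the support $S$ of $x$ and average over its signs. The resulting function $y\mapsto\Eb|x^\top y|/k$ is convex and even in each coordinate, so it is nondecreasing in each $|y_j|$. Its value at $y^i$ is thus at most $\beta$. If $S$ contains the two coordinates of $y^i$ of least modulus, then convexity and~\eqref{eq:signs} improve this to $\beta-\Delta_i\beta/(k-1)$. A uniform $S$ contains them with probability $\frac{k(k-1)}{n(n-1)}\gtrsim1$. Averaging $g$ over $X$ gives $\sum_iw_i\Delta_i\lesssim k^{3/2}\eta$.

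Round all coordinates of $y^i$, except one of least modulus, to the nearest sign. This changes $|x^\top y^i|/k$ by at most $\Delta_i$. Then split the resulting point into the two vertices of the cube of which it is a convex combination. By convexity, splitting does not decrease $g$. We obtain a distribution $\nu'$ on at most $2s$ sign vectors such that $g'(x):=\Eb_{\nu'}|x^\top\sigma|/k\ge\beta-\Delta$ on $X$, with $\Delta\lesssim k^{3/2}\eta$.

\emph{Step 2: all parities of order $k$ are nearly balanced.} On each support $S$, the function $g'-\beta+\Delta$ is nonnegative and has mean $\Delta$. So its correlation with $\prod_{j\in S}x_j$ has modulus at most $\Delta$. By~\eqref{eq:signs},
\begin{equation}\label{eq:bias}
\Bigl|\Eb_{\nu'}\prod_{j\in S}\sigma_j\Bigr|\le\frac{(k-1)\Delta}{\beta}\lesssim k^3\eta\qquad\text{whenever }|S|=k.
\end{equation}

\emph{Step 3: counting atoms.} For $z\in\{\pm1\}^n$, let $m_r$ be the $r$th elementary symmetric polynomial of $z$. We claim that $m_k\ge-2^{-k}\binom nk$. As $k$ is even, we may assume $m_1\ge0$. If $m_1\ge2\sqrt{kn}$, then the identity $(r+1)m_{r+1}=m_1m_r-(n-r+1)m_{r-1}$ gives $rm_r\ge m_1m_{r-1}/2>0$ for $1\le r\le k$ by induction. Otherwise, on the complex circle $|\xi|=\sqrt{k/n}$,
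\[
\Bigl|\prod_j(1+\xi z_j)\Bigr|\le\exp\bigl(m_1|\xi|+n|\xi|^2/2\bigr)\le e^{5k/2}.
\]
Cauchy's estimate and $\binom nk\ge(n/k)^k$ then give $|m_k|/\binom nk\le(e^5k/n)^{k/2}\le2^{-k}$. This proves the claim.

Square the left-hand side of~\eqref{eq:bias} and average over $S$. The result is the mean of $m_k/\binom nk$ at the entrywise product of two independent draws from $\nu'$. These draws coincide with probability at least $1/(2s)$. Hence $1/(2s)-2^{-k}\lesssim k^6\eta^2$. Since $2^{-k}\le\eta^4$, the bound on $s$ follows.
\end{proof}

\begin{theorem}[Independent fair coins]\label{th:coins}
Let $\alpha=2^{-\ell}$ for an integer $\ell\ge1$, and let $0<\eps\le\kappa/\ell$. There is an $(N,\eps)$-hard game with
\[
N=\frac{\kappa}{\alpha\eps^2\,\log^2(1/\alpha)\,\log^6(1/\eps)}
\]
that has $O(\log(1/\alpha)+\log^2(1/\eps))$ edges. Its delays are determined by $O(\log(1/(\alpha\eps)))$ independent fair coins, and each delay depends on at most one coin.
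\end{theorem}

\begin{proof}
Here $q=2^{\ell-1}$. Use one edge followed by a ladder with $\ell-1$ rungs as the selector. Apply Lemmas~\ref{le:grid} and~\ref{le:reduction} with $\eta=(4\ell+6)\eps$. In the construction of Lemma~\ref{le:reduction} we have $\omega=0$, and the selector path and the vector $\pm\sigma$ are independent and uniform. Their $\ell-1+n$ coordinates are the coins.
\end{proof}

\subsection{General Lipschitz costs}

We return to the generality of~\cite{C19}, where each cost is any $L$-Lipschitz function of the whole flow vector. Say that a game \emph{tolerates $\delta$ at radius $r$} if, for every cost map $\tilde F$ with $\sup_h\|\tilde F(h)-F^\Pb(h)\|\le\delta$, all Wardrop equilibria of $\tilde F$ lie within distance $r$ of $\Sol(\Pb)$. For such a game, with costs in $[0,1]$ and at fixed confidence, the sample size given in~\cite[Section~IV-B]{C19} for reaching distance $r$ has order at most
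\begin{equation}\label{eq:source}
\frac{|\PP|^2}{\alpha\delta^2}\,\log\frac{|\PP|\,L\operatorname{diam}(\HH)}{\alpha\delta}.
\end{equation}

\begin{theorem}[The quadratic factor is necessary for every design]\label{th:lip}
Let $\alpha\in(0,1/2]$, $\eps\in(0,\kappa]$, and let $D\ge\kappa^{-1}\log(1/(\alpha\eps))$ be an integer. Put $r=\sqrt D/2$ and $\delta=\eps\sqrt D/4$. There is a game with $|\PP|=2D$ paths and a unique CWE $h^*$ that tolerates $\delta$ at radius $r$. Its costs lie in $[0,1]$, are $2$-Lipschitz in $h$, and are affine in $u$. Every design of size at most $\kappa|\PP|^2/(\alpha\delta^2)$ has an equilibrium at distance at least $2r$ from $h^*$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:paths} with $P=2^{D-1}$ gives an $(N,\eps)$-hard game with $N\gtrsim D/(\alpha\eps^2)=D^2/(16\alpha\delta^2)$. Freeze any feasible flow in it. Let $Z_p(u)$ be the resulting cost of path $p$, and let $\Lambda$ be the constant $Z_{p_0}$. Assign to each $p\ne p_0$ a distinct vector $y^p\in\{0,1\}^D$ with at least $D/2$ ones.

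The new game has the same uncertainty and $D$ OD pairs, each with unit demand and two parallel edges. Let $y_j$ be the flow on the second edge of pair $j$. The first edge of each pair costs $\Lambda$. The second edge of pair $j$ costs
\[
\Lambda+\eps+\sum_{p\ne p_0}y^p_j\,\bigl[1-2\|y-y^p\|\bigr]_+\bigl(Z_p(u)-\Lambda-\eps\bigr).
\]
At each $y$, at most one bracket is positive. So this cost is $2$-Lipschitz and is a convex combination of $\Lambda+\eps$ and one $Z_p(u)$. By Definition~\ref{def:hard}(a), it lies in $[0,1]$ and its true CVaR is at least $\Lambda+\eps$. Hence the unique CWE is $y=0$.

Let $h$ be an equilibrium of a map $\tilde F$ within $\delta$ of $F^\Pb$. Each pair with $y_j>0$ contributes at least $\eps^2/2$ to $\|\tilde F(h)-F^\Pb(h)\|^2$. There are thus at most $2\delta^2/\eps^2=D/8$ such pairs, and $\|h-h^*\|^2=2\|y\|^2\le r^2$.

For a design $\Qb$ of size at most $N$, Definition~\ref{def:hard}(b) gives $p\ne p_0$ with $\CVaR^\Qb_\alpha[Z_p]<\Lambda$. At $y=y^p$, the second edge of pair $j$ costs $Z_p(u)$ if $y_j^p=1$ and $\Lambda+\eps$ otherwise. So this flow belongs to $\Sol(\Qb)$. Its distance from $h^*$ is $\sqrt2\,\|y^p\|\ge\sqrt D=2r$.
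\end{proof}

For this game,~\eqref{eq:source} exceeds the lower bound by a factor of order $\log(D/(\alpha\eps))$. Unlike in the additive games, the conclusion here is only that some equilibrium of the design is far from the CWE. That is the event which the guarantee in~\cite{C19} excludes.

\section{Example}

Two small cases show when design helps and what obstructs it. In the five-edge simulation of~\cite{C19}, each path is affected by at most one of two uniform variables on $[0,1]$, with a positive coefficient, and $\alpha=0.2$. Both variables have CVaR $0.9$, so the single scenario $(0.9,0.9)$ gives the exact CWE.

Now keep $\alpha=0.2$ and take a ladder with two rungs, driven by fair signs $\sigma_1,\sigma_2$. Edge $x_j$ of rung $j$ has delay $(1+\sigma_jx_j)/4$. Each of the four paths has delay one with probability $1/4$, so its CVaR is one. Add a direct edge of cost $7/8$ and give all edges small positive slopes. The CWE uses only the direct edge. A scenario $y\in[-1,1]^2$ delays path $x$ by $1/2+x^\top y/4$, which exceeds $3/4$ for at most one $x$. Every design with three scenarios thus leaves a path whose delay has CVaR at most $3/4$, and it sends all traffic into the ladder.

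\section{Conclusions}

We have measured how far the sample average approximation of the CWE can be improved by choosing its scenarios, within the convex hull of the support, and their probabilities. For additive uncertainty, $\alpha\le1/2$, and small $\eps$, we found the worst-case number of scenarios up to constants in terms of paths. Under the conditions of Theorem~\ref{th:edges}, we found it up to polylogarithmic factors in terms of edges. When paths are numerous, full knowledge of the game saves only a constant factor over random sampling in the worst case. We have not determined the exact logarithmic factors in Theorems~\ref{th:edges} and~\ref{th:lip}, nor treated $\alpha>1/2$. It also remains open whether the factor $E$ is necessary for product distributions, and what happens when the delays of different edges are mutually independent.

\begin{thebibliography}{99}\small

\bibitem{C19} A.~Cherukuri, ``Sample average approximation of CVaR-based Wardrop equilibrium in routing under uncertain costs,'' arXiv:1909.03783, 2019.

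\bibitem{C22} A.~Cherukuri, ``Sample average approximation of conditional value-at-risk based variational inequalities,'' arXiv:2208.11403, 2022.

\bibitem{HB14} T.~Homem-de-Mello and G.~Bayraksan, ``Monte Carlo sampling-based methods for stochastic optimization,'' \emph{Surveys in Operations Research and Management Science}, vol.~19, 2014.

\bibitem{HW21} Z.~He and X.~Wang, ``Convergence analysis of quasi-Monte Carlo sampling for quantile and expected shortfall,'' \emph{Mathematics of Computation}, vol.~90, 2021.

\bibitem{FTW22} J.~Fairbrother, A.~Turner, and S.~W. Wallace, ``Problem-driven scenario generation: an analytical approach for stochastic programs with tail risk measure,'' \emph{Mathematical Programming}, vol.~191, 2022.

\bibitem{RSKW22} N.~Rujeerapaiboon, K.~Schindler, D.~Kuhn, and W.~Wiesemann, ``Scenario reduction revisited: fundamental limits and guarantees,'' \emph{Mathematical Programming}, vol.~191, 2022.

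\bibitem{BLM89} J.~Bourgain, J.~Lindenstrauss, and V.~Milman, ``Approximation of zonoids by zonotopes,'' \emph{Acta Mathematica}, vol.~162, 1989.

\bibitem{LWW} Y.~Li, R.~Wang, and D.~P. Woodruff, ``Tight bounds for the subspace sketch problem with applications,'' arXiv:1904.05543, 2019.

\bibitem{A94} I.~Alth\"ofer, ``On sparse approximations to randomized strategies and convex combinations,'' \emph{Linear Algebra and its Applications}, vol.~199, 1994.

\bibitem{KY15} P.~Klein and N.~E. Young, ``On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms,'' \emph{SIAM Journal on Computing}, vol.~44, 2015.

\bibitem{LM15} S.~Lovett and R.~Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM Journal on Computing}, vol.~44, 2015.

\bibitem{RR22} V.~Reis and T.~Rothvoss, ``Approximate Carath\'eodory bounds via discrepancy theory,'' arXiv:2207.03614, 2022.

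\bibitem{LPRT05} A.~E. Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann, ``Smallest singular value of random matrices and geometry of random polytopes,'' \emph{Advances in Mathematics}, vol.~195, 2005.

\bibitem{SS96} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Transactions on Information Theory}, vol.~42, 1996.

\bibitem{T90} A.~Tiet\"av\"ainen, ``An upper bound on the covering radius as a function of the dual distance,'' \emph{IEEE Transactions on Information Theory}, vol.~36, 1990.

\bibitem{A09} N.~Alon, ``Perturbed identity matrices have high rank: proof and applications,'' \emph{Combinatorics, Probability and Computing}, vol.~18, 2009.

\bibitem{SDR14} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski, \emph{Lectures on Stochastic Programming}, 2nd~ed. SIAM, 2014.

\bibitem{GKKMR} O.~Gu\'edon, F.~Krahmer, C.~K\"ummerle, S.~Mendelson, and H.~Rauhut, ``On the geometry of polytopes generated by heavy-tailed random vectors,'' arXiv:1907.07258, 2019.

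\bibitem{WG10} Y.~Wang and F.~Gao, ``Deviation inequalities for an estimator of the conditional value-at-risk,'' \emph{Operations Research Letters}, vol.~38, 2010.

\end{thebibliography}

\end{document}
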